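# Prior-Less Structure from Motion in Polynomial Time up to Rank (2 − ε)P

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for non-rigid Structure from Motion (SfM) begin by factorizing the measurement matrix, and therefore stop at about $P/3$ basis shapes on $P$ points. We show that this limit can be raised by a factor of almost six. For every $\varepsilon>0$ we give a polynomial-time algorithm that exactly reconstructs generic structures of rank up to $(2-\varepsilon)P$ from polynomially many weak perspective images with unknown cameras. The constant 2 is optimal for algorithms of any running time. The same algorithm reconstructs compressible structures, in which each shape uses $K$ atoms of an arbitrarily large dictionary, without finding the dictionary or the supports. Given polynomially many supports, overlapping in any way, it takes polynomial time for $K\le P^{1-\varepsilon}$ and quasi-polynomial time for $K\le(2-\varepsilon)P$. The results are theoretical and the exponents are large.

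## 1. Introduction

An image of $P$ points holds about $2P$ numbers. A shape built from $K$ basis shapes, together with its camera, is described by $K+3$. One might therefore hope to reconstruct deforming objects until $K$ is close to $2P$. Factorization stops much earlier. It spends three dimensions of the measurement matrix on each basis shape, so it needs $3K\le P-1$. On the usual 41-point motion capture sequences this means $K\le13$, and a recent solver is run there with $K$ between 11 and 13 [8].

Kong and Lucey [1] proposed compressible SfM as a way to model richer deformations. Each frame chooses its own $K$ atoms from a dictionary of $L$, and the problem becomes one of block sparse dictionary learning. Two difficulties remain. Their factorization can be unique only if $K\le P/3-1$. It also requires finding the support of every frame, for which they use heuristics.

In this paper we address both difficulties by dispensing with factorization. We find the polynomials of a fixed degree that vanish on the observed images. We then ask, one frame at a time, which depths keep these polynomials zero as the shape is turned. This is a nonlinear system in $P-1$ unknowns. Our main theorem says that Gaussian elimination solves it in a degree that does not grow with $P$.

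**Contributions:**

- We prove that generic low-rank SfM is solvable in polynomial time up to rank $(2-\varepsilon)P$. No method can reach rank $2P-2$.
- We extend the guarantee to compressible structures with any dictionary size and any coefficients. The cost depends on the number of supports in use.
- We show that, for almost all cameras, every answer the algorithm gives is correct, whether or not the shapes follow the model.

## 2. Background

Centering $P$ points leaves $n=P-1$ coordinates on each axis. A shape is then a $3\times n$ matrix and an image is a $2\times n$ matrix. We observe

$$W_f=M_fS_f,\qquad S_f=\sum_{\ell=1}^L c_{f\ell}B_\ell,\qquad f=1,\dots,F,\tag{1}$$

where $M_f$ consists of the first two rows of a rotation $R_f$. The weak perspective scale is absorbed into the coefficients $C=(c_{f\ell})$.

The *depth* $\zeta_f$ is the third row of $R_fS_f$. Images do not determine its sign. To *reconstruct* a frame is to output $\zeta_f^T\zeta_f$, which gives the 3D shape in camera coordinates up to this reflection.

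**Compressible SfM:** We call $C$ *$(K,J)$-compressible* if its rows are nonzero and there are $J$ sets $\Omega_1,\dots,\Omega_J$ of at most $K$ atoms such that the support of each row lies in one of them. These sets are unknown. Low-rank SfM is the case $J=1$.

**Genericity:** "Almost every" refers to Lebesgue measure on shapes and Haar measure on rotations. The cameras may thus have any joint density, however narrow or correlated. Time is counted in exact arithmetic operations, with square roots allowed in Section 6.

**The limit $2P$:** Let $K=L=2n$ and fix the cameras. For almost every dictionary, each $M_f$ maps its span bijectively onto the space of images. Almost every dictionary therefore explains any data exactly. In the coordinates of a given camera, the span is the graph of an unconstrained linear map from images to depths, so the data do not determine the depth. Hence reconstruction is impossible at rank $2P-2$.

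## 3. Related Work

**Low-rank SfM:** Bregler *et al.* [3] carried the rigid factorization of Tomasi and Kanade [2] over to deforming objects. Its ambiguities were analyzed by Xiao *et al.* [4] and Akhter *et al.* [5]. Hartley and Vidal [7] gave a closed form for perspective cameras, and Dai *et al.* [6] gave a method that assumes only low rank. These methods, and their faster successors [8], rely on a factorization of rank at least $3K$. We know of no earlier efficient algorithm with an exact guarantee for generic bases when $3K>P$.

**Compressible SfM:** The uniqueness theorem of [1] uses $K\binom LK^2$ specially chosen codes and does not supply an efficient algorithm. Union of subspaces methods [9] and neural networks [10, 11] handle complex motion in practice, without recovery guarantees. Degrees of freedom are counted in [11]. Testing a proposed depth by turning the shape and reprojecting it is the principle of adversarial lifting [12]. We use it with polynomials in place of a discriminator.

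**Polynomial methods:** Interpolating vanishing polynomials is the basis of generalized PCA [13], and has been used to complete matrices of full rank [14]. Our test for discarding a frame resembles the outlier test of Bhaskara *et al.* [15]. Johnston *et al.* [16] solve other generic polynomial systems by linear algebra in bounded degree. In our problem each shape subspace gives a continuous family of image subspaces, one for each unknown camera, and the coordinate we want is never observed.

## 4. Depth from Vanishing Forms

A *form* is a homogeneous polynomial. Let $W$ be an image with rows $x,y$, and let $z$ be a row of $n$ unknowns. Define two *turned views*

$$W^1(t)=\begin{bmatrix}x+tz\\ \sqrt{1+t^2}\,y\end{bmatrix},\qquad W^2(t)=\begin{bmatrix}\sqrt{1+t^2}\,x\\ y+tz\end{bmatrix}.\tag{2}$$

When $z$ is the true depth, these are scaled images of the same shape, turned through the angle $\arctan t$. Write $[t^j]$ for a Taylor coefficient. For any form $\phi$ on images, $[t^j]\phi(W^i(t))$ is a polynomial of degree at most $j$ in $z$.

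**Definition 1.** *For a space of forms $\mathcal I$ and an integer $\Delta$, let*

$$\mathcal L=\operatorname{span}\{z^\alpha\,[t^j]\phi(W^i(t)):\ \phi\in\mathcal I,\ i\in\{1,2\},\ |\alpha|+j\le\Delta\}.$$

*We say that $\mathcal I$ solves $W$ in degree $\Delta$ if every product $z_az_b$ is congruent to a constant modulo $\mathcal L$. The matrix of these constants is the answer.*

Deciding this, and finding the answer, is linear algebra. For an integer $e\ge2$ put

$$K_e=(e^2-1)\left\lfloor\frac{P-7}{\binom{e+1}2}\right\rfloor\ \ge\ 2\Big(1-\frac1e\Big)(P-7)-e^2,\qquad d_e=2e(e+2)^2.\tag{3}$$

**Theorem 1.** *There is an integer $\Delta_e=O(e^9)$, depending only on $e$, such that the following holds for $1\le K\le K_e$, every camera $M$ and almost all shapes $S_1,\dots,S_K$. Let $W=MS_1$ have depth $\zeta$. Let $\mathcal I_0$ be the space of forms of degree $d_e$ that vanish on all images of all shapes in $V=\operatorname{span}\{S_1,\dots,S_K\}$. If $\mathcal I\supseteq g\,\mathcal I_0$ for some form $g$ with $g(W)\neq0$, then in degree $\Delta_e$*

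$$z_az_b-\zeta_a\zeta_b\in\mathcal L\quad\text{for all }a,b.$$

*For $e\le4$ one may take $\Delta_e=2$.*

The full proof is in the supplementary material. Note that $\mathcal I$ may contain any further forms, and that $g$ need not be known. We will use $g$ to remove the influence of frames with other supports.

## 5. Compressible SfM without Factorization

Fix a degree $d$. The *lift* of an image is the vector of its $N=\binom{2n+d-1}{d}$ monomials of degree $d$.

**Algorithm:** All frames start out active. Repeat the following while any remain.

1. If the lift of some active frame lies outside the span of the other active lifts, discard that frame.
2. Otherwise, compute the space $\mathcal I$ of forms of degree $d$ that vanish on the active images. Output the answer for every active frame that $\mathcal I$ solves in degree $\Delta_e$, and deactivate those frames. Stop if there are none.

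There are at most $F$ rounds, and the total cost is $(FNP^{\Delta_e})^{O(1)}$. Each discard lowers the rank of the active lifts, so at most $N$ frames are discarded.

**Lemma 1.** *For arbitrary shapes $S_1,\dots,S_F$ and almost all cameras, every answer is correct.*

*Proof.* Fix a set $\mathcal A$ of frames, a frame $f\in\mathcal A$, and all cameras but $R_f$. Suppose a form $\phi$ of degree $d$ vanishes on the other images in $\mathcal A$, but not on all images of $S_f$. Then $\phi(M_fS_f)$ is a nonzero analytic function on the connected group $SO(3)$. So almost surely $\phi(W_f)\ne0$, and the lift of $W_f$ lies outside the span of the others.

There are finitely many pairs $(\mathcal A,f)$. Almost surely, therefore, whenever step 2 is reached, $\mathcal I$ vanishes on all images of every active shape. All of $\mathcal L$ then vanishes at the true depth, which forces the answer to be $\zeta_f^T\zeta_f$. □

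It remains to show that the algorithm never stalls. For $K\le K_e$ let

$$s=\left\lfloor\frac{\log J}{\log((K_e+1)/K)}\right\rfloor,$$

and let $h$ be the least positive integer with

$$\binom{2n+h-1}{h}>J\binom{K+h-1}{h}\binom{h+5}{5}.\tag{4}$$

Such an $h$ exists because $2n>K+5$.

**Theorem 2.** *Let $K\le K_e$ and $d\ge d_e+sh$. For every $L$, every $(K,J)$-compressible $C$, and almost all dictionaries and cameras, the algorithm correctly reconstructs all but at most $N$ frames and gives no answer on the rest.*

*Proof.* Fix a nonempty set $\mathcal A$ of frames, and let $\mathcal I$ be the forms of degree $d$ vanishing on its images. By Lemma 1, it suffices to show that almost surely $\mathcal I$ solves some frame of $\mathcal A$.

We first choose a set $\rho$ of atoms greedily, in the manner of sunflower arguments [17]. Let $U_\rho$ be the union of those supports in $\mathcal A$ that contain $\rho$. Let $J_\rho$ be the number of sets $\Omega_j$ that contain $\rho$. Start with $\rho=\emptyset$. If $|U_\rho|>K_e$, then by averaging some atom of $U_\rho$ lies in at most $KJ_\rho/(K_e+1)$ of these sets, and we add it to $\rho$. Some support in $\mathcal A$ still contains $\rho$, so $J_\rho$ stays positive. The process therefore ends with $|\rho|\le s$ and $|U_\rho|\le K_e$. Choose $f\in\mathcal A$ whose support contains $\rho$. These choices depend only on $C$ and $\mathcal A$.

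For $\ell\in\rho$, consider the $J$ families of images $M\sum_{i\in\Omega_j\setminus\{\ell\}}c_iB_i$. On each family, a form of degree $h$ becomes homogeneous of degree $h$ in at most $K$ coefficients, and of degree $h$ in the six entries of $M$. By (4), some nonzero form $g_\ell$ of degree $h$ vanishes on all the families. It can be chosen without reference to $B_\ell$. The map $B_\ell\mapsto W_f$ is affine and onto, so $g_\ell(W_f)\ne0$ almost surely.

Multiply $\prod_{\ell\in\rho}g_\ell$ by a power of a linear form that is nonzero at $W_f$, to obtain a form $g$ of degree $d-d_e$. Let $V$ be the span of the atoms in $U_\rho$. A frame of $\mathcal A$ either has its shape in $V$, or omits an atom of $\rho$ and so is a zero of $g$. Hence $g\,\mathcal I_0\subseteq\mathcal I$. Replacing one atom in the support of $f$ by $S_f$ is an invertible linear change of the basis of $V$, so it preserves genericity. Theorem 1 now shows that $\mathcal I$ solves $W_f$. □

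**Corollary 1.** *Fix $0<\varepsilon<1$ and $a\ge1$, and let $P$ be large. The conclusion of Theorem 2 holds with the following bounds, whose constants depend on $\varepsilon$ and $a$.*

| Sparsity | Supports | Frames left out | Time |
|---|---|---|---|
| $K\le(2-\varepsilon)P$ | $J\le a$ | $P^{O(1)}$ | $(FP)^{O(1)}$ |
| $K\le P^{1-\varepsilon}$ | $J\le P^a$ | $P^{O(1)}$ | $(FP)^{O(1)}$ |
| $K\le(2-\varepsilon)P$ | $J\le P^a$ | $P^{O(\log^2P)}$ | $F^{O(1)}P^{O(\log^2P)}$ |

*Proof.* Take $e=\lceil4/\varepsilon\rceil$, so that $K_e\ge(2-2\varepsilon/3)P$ for large $P$. The ratio of the first two binomial coefficients in (4) is at least $((2n+h)/(K+h))^h$. Thus $s$ and $h$ are $O(\log 2J)$ in the first and third rows, and $O(1)$ in the second. □

**Approximately sparse shapes:** Each step of the algorithm can be carried out by forming a matrix from the images and earlier orthogonal projectors, and taking its rank or the projector onto its kernel. Fix an instance covered by Theorem 2, perturb its images by at most $\eta$, and treat singular values below $\sqrt\eta$ as zero. For small $\eta$, induction over the steps shows that no rank changes and each projector moves by $O(\eta)$. The same frames are then answered, with error $O(\eta)$. The constants here depend on the instance, and we do not bound them.

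## 6. Camera and Structure Recovery

With arbitrary coefficients some frames must be left out, since a frame may use an atom that appears nowhere else. Generic coefficients and repeated supports remove the exceptions.

**Theorem 3.** *In the setting of Theorem 2, fix the supports and suppose that each one in use occurs in more than $N$ frames. For almost all nonzero coefficients, dictionaries and cameras:*

*(a) Every frame is reconstructed.*

*(b) If all frames share one support of size at least two, then all pairs $(M_f,S_f)$ are recovered within the same time bound, up to one global orthogonal transformation and one sign per frame.*

Both ambiguities in (b) are inherent in (1). In particular, generic low-rank SfM with $K\le(2-\varepsilon)P$ is solved completely from $P^{O(\varepsilon^{-3})}$ frames.

*Proof.* (a) Group the frames into classes by support. For one class, consider the span of the lifts of all possible images with that support. By analyticity, a generic frame of the class avoids any given proper subspace of this span. Any $N$ frames of the class therefore span it.

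Suppose the active frames form a union of classes. Then none is discarded, and $\mathcal I$ depends only on the dictionary and on which classes are active. Whether $\mathcal I$ solves a frame is decided by the ranks of two matrices that depend analytically on its coefficients and camera. These ranks are constant almost everywhere. Each round therefore removes whole classes, and by Theorem 2 it removes at least one.

(b) Let $\mathcal I$ be the space found in the first round, and let $T_f$ be the common kernel of the differentials of its forms at $W_f$. By (a) we know $\hat S_f=O_fS_f$, where $O_f$ is an unknown orthogonal matrix with first two rows $M_f$. For $f\ne f'$, solve the linear system

$$A\hat S_{f'}\in T_f,\qquad A\in\mathbb R^{2\times3}.$$

As $\mathcal I$ vanishes on the linear space $M_fV$, where $V$ is the span of the shapes, one solution is $M_fO_{f'}^T$. By Lemma 4 of the supplementary material, all solutions are multiples of it. Normalizing gives $A_{ff'}=\pm M_fO_{f'}^T$.

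Use the global freedom to set $O_1=I$. For $f>1$ we then have $A_{f1}=\pm M_f$. This matrix has two orthogonal completions $O$, one of which is $\pm O_f$. For generic cameras only that one satisfies $M_1O^T=\pm A_{1f}$. Finally, $O^T\hat S_f=\pm S_f$. □

## 7. Conclusion

We showed that the rank limit $P/3$ in non-rigid SfM comes from factorization. With polynomially many frames, polynomial time reaches any fixed fraction of the true limit $2P$. Compressible structures can be reconstructed in the same way, without learning a dictionary.

The algorithm is not practical with the degrees proved here, and we report no experiments. It needs complete tracks and generic cameras, which excludes an exact turntable. We have no polynomial bound when $K$ is proportional to $P$ and the number of supports grows. That case, smaller exponents and quantitative noise bounds remain open.

## References

[1] C. Kong and S. Lucey. Prior-less compressible structure from motion. *CVPR*, 2016.

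[2] C. Tomasi and T. Kanade. Shape and motion from image streams under orthography: a factorization method. *IJCV*, 1992.

[3] C. Bregler, A. Hertzmann, and H. Biermann. Recovering non-rigid 3D shape from image streams. *CVPR*, 2000.

[4] J. Xiao, J. Chai, and T. Kanade. A closed-form solution to non-rigid shape and motion recovery. *IJCV*, 2006.

[5] I. Akhter, Y. Sheikh, and S. Khan. In defense of orthonormality constraints for nonrigid structure from motion. *CVPR*, 2009.

[6] Y. Dai, H. Li, and M. He. A simple prior-free method for non-rigid structure-from-motion factorization. *IJCV*, 2014.

[7] R. Hartley and R. Vidal. Perspective nonrigid shape and motion recovery. *ECCV*, 2008.

[8] S. Kumar. No cones, no duals: a fast and scalable solver for NRSfM. arXiv:2610.34403, 2026.

[9] Y. Zhu, D. Huang, F. De la Torre, and S. Lucey. Complex non-rigid motion 3D reconstruction by union of subspaces. *CVPR*, 2014.

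[10] C. Kong and S. Lucey. Deep non-rigid structure from motion. *ICCV*, 2019.

[11] D. Novotny, N. Ravi, B. Graham, N. Neverova, and A. Vedaldi. C3DPO: canonical 3D pose networks for non-rigid structure from motion. *ICCV*, 2019.

[12] D. Drover *et al.* Can 3D pose be learned from 2D projections alone? *ECCV Workshops*, 2018.

[13] R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE TPAMI*, 2005.

[14] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, and R. Nowak. Tensor methods for nonlinear matrix completion. arXiv:1804.10266.

[15] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

[16] N. Johnston, B. Lovitz, and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

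[18] G. Thompson. Killing tensors in spaces of constant curvature. *Journal of Mathematical Physics*, 1986.

[19] D. Lazard. Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations. *EUROCAL*, 1983.

---

# Supplementary Material

We prove Theorem 1 and the lemma used in Theorem 3. We first show that the camera of an image is a rational function of that image, of bounded degree. As a candidate shape is turned, its apparent viewing direction must move. This forces the candidate depth into the row space of the true shape, where the problem is one of rigid SfM. Each of these deductions is made in bounded degree.

We use two classical facts.

- **Bézout:** Two coprime polynomials of degree at most $j$ in two variables generate an ideal of codimension at most $j^2$.
- **Macaulay** (see [19])**:** If forms of degree $j$ in $l$ variables have no common nonzero complex zero, their ideal contains all forms of degree at least $l(j-1)+1$.

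**Preparation:** Write $\langle\cdot,\cdot\rangle$ for the entrywise pairing of matrices. Let $\mathcal P_j$ be the space of triples of forms of degree $j$ in $v\in\mathbb R^3$ whose dot product with $v$ is zero. Its dimension is $3\binom{j+2}2-\binom{j+3}2=j(j+2)$. We usually set $v=(\sigma,\tau,1)$ and $\xi=(\sigma,\tau)^T$. An element of $\mathcal P_j$ then reads $(p,q,-\sigma p-\tau q)^T$, and all polynomials $p,q$ of degree less than $j$ occur.

Given shapes $S_1,\dots,S_\kappa$ with $n'$ columns, define

$$\Phi_j(Z)=\big(\langle Z,S_1\rangle,\dots,\langle Z,S_\kappa\rangle\big).$$

This maps $3\times n'$ matrices with columns in $\mathcal P_j$ to $\kappa$-tuples of forms of degree $j$. We identify $Z$ with the matrix $Y$ of its first two rows, which we call $p$ and $q$. A *probe* is an element of $\ker\Phi_e$. It satisfies

$$\langle Y(\xi),[\,I_2\mid-\xi\,]S_i\rangle=0\quad\text{for all }\xi\text{ and }i.\tag{5}$$

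A probe is thus a linear constraint on images that varies polynomially with the viewing direction. Put

$$n_0=\tbinom{e+1}2,\quad k=4e^2+1,\quad \nu=\tbinom{k+1}2,\quad r=\nu-k+1,\quad m=2rn_0^2.$$

For probes $Y,Y'$ and a row $z$ of $n'$ unknowns, let

$$\delta_{YY'}(\xi;z)=\det[\,Y(\xi)z^T,\ Y'(\xi)z^T\,].$$

The ring $\mathcal O=\mathbb R[\sigma,\tau]/(\sigma,\tau)^k$ has a basis of $\nu$ monomials. Let $G(z)$ be the matrix with $\nu$ columns whose rows are the coordinates in $\mathcal O$ of the polynomials $\sigma^a\tau^b\delta_{YY'}$. Here $a+b<k$, and $Y,Y'$ run through a basis of probes. The entries of $G$ are quadratic forms in $z$. Let $\mathfrak b$ be the ideal generated by its $r\times r$ minors. By bilinearity of $\delta_{YY'}$, this ideal does not depend on the basis.

**Lemma 2.** *If $\kappa\le(e^2-1)\lfloor n'/n_0\rfloor$, then for almost all $S_1,\dots,S_\kappa$:*

*(a) $\Phi_e$ and $\Phi_{e-1}$ are onto.*

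*(b) $\mathfrak b$ contains every monomial of degree $m$ in $z$.*

*Proof.* Where a fixed maximal minor of $\Phi_e$ is nonzero, the probes have a basis that depends rationally on the shapes. Both claims then say that certain matrices with rational entries have full rank. It suffices to give one example.

Identify rows of length $n_0$ with forms of degree $e-1$ in $u\in\mathbb R^3$, and let

$$V_0=\{(s_1,s_2,s_3):u_1s_1+u_2s_2+u_3s_3=0\}.$$

This space of shapes has dimension $3n_0-\binom{e+2}2=e^2-1$. Split the $n'$ columns into blocks of size $n_0$ and a remainder. Take any $\kappa$ independent shapes whose blocks lie in $V_0$ and whose remaining columns are zero.

(a) This is a form of the classical fact that Killing tensors on flat space are polynomials of bounded degree [18]. We give the argument. Use the inner product on polynomials for which multiplication by a variable is adjoint to differentiation in it.

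Let $j\in\{e-1,e\}$, let $(\theta_1,\dots,\theta_\kappa)$ be orthogonal to the image of $\Phi_j$, and put $T(v)=\sum_i\theta_i(v)S_i$. Every column of $T$ is orthogonal to $\psi(v)\,(v\times a)$ for all $a\in\mathbb R^3$ and all forms $\psi$ of degree $j-1$. Every column therefore has zero curl, and is a gradient.

Thus each block of $T$ equals $\nabla_v\Theta$, where $\Theta(v,u)$ has degree $j+1$ in $v$ and $e-1$ in $u$. Membership in $V_0$ says that $\mathcal D\Theta=0$, where $\mathcal D=\sum_i u_i\,\partial/\partial v_i$. The adjoint is $\mathcal D^*=\sum_i v_i\,\partial/\partial u_i$, and $\mathcal D^*\mathcal D-\mathcal D\mathcal D^*$ multiplies by the degree in $v$ minus the degree in $u$. Hence

$$0=\|\mathcal D\Theta\|^2=\|\mathcal D^*\Theta\|^2+(j+2-e)\|\Theta\|^2.$$

So $\Theta=0$ in every block. Then $T=0$, and all $\theta_i$ vanish.

(b) First consider a single block, with the whole space $V_0$. For $a\in\mathbb R^3$ put $u=v\times a$. The matrix whose column at the monomial $u^\alpha$ is $u^\alpha u$ has columns in $\mathcal P_e$. It pairs with a shape to give $\sum_i u_is_i(u)=0$, so it is a probe. For two such probes,

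$$\delta(\xi;z)=z(u)\,z(u')\,(u_1u_2'-u_2u_1').$$

Let $z\ne0$ be complex. At a complex point $\xi$, the vectors $v\times a$ with $a\in\mathbb C^3$ fill the plane $u\cdot v=0$, on which $u_1,u_2$ are coordinates. If all these determinants vanish at $\xi$, then $u\cdot v$ divides $z(u)$. This happens for at most $e-1$ points $\xi$.

The span of the determinants therefore contains two coprime polynomials, of degree at most $2e$. By Bézout they generate an ideal of codimension at most $k-1$ in $\mathcal O\otimes\mathbb C$, so $\operatorname{rank}G(z)\ge r$. The minors thus have no common nonzero zero. They have degree $2r$, so by Macaulay their ideal contains $z_\alpha^{2rn_0}$ for each of the $n_0$ coordinates $z_\alpha$.

Now return to the example, and pad the remainder to a full block with unknowns set to zero. Write $z=(z^{(1)},z^{(2)},\dots)$. If $Y$ is a probe of $V_0$, then for any real $\lambda_i$ the first $n'$ columns of $(\lambda_1Y,\lambda_2Y,\dots)$ form a probe of the example. Hence

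$$\Big(\sum_i\lambda_iz^{(i)}_\alpha\Big)^{2rn_0}\in\mathfrak b.$$

As $\lambda$ varies, these powers span all forms of degree $2rn_0$ in the variables with index $\alpha$. Every monomial of degree $m=n_0\cdot2rn_0$ has at least that degree in the variables of some index $\alpha$. □

**Coordinates:** Take the setting of Theorem 1. Rotating the shapes, we may assume that the camera rotation is the identity. Multiplying shapes, images and $z$ on the right by one invertible matrix does not affect the claim. We may therefore assume

$$S_1=[\,I_3\mid0\,],\qquad W=[\,I_2\mid0\,],\qquad\zeta=(0,0,1,0,\dots,0).$$

The last $n-3$ columns of $S_2,\dots,S_K$ remain generic, and we apply Lemma 2 to them. Their probes, preceded by three zero columns, are probes of $V$. We call these *outer* probes. From now on $G$ and $\mathfrak b$ refer to the outer probes and to $\bar z=(z_4,\dots,z_n)$.

The condition $\langle Z,S_1\rangle=0$ involves only the first three columns of $Z$, and reads

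$$p_1+q_2=\sigma p_3+\tau q_3.\tag{6}$$

By Lemma 2(a), any three columns in $\mathcal P_e$ that satisfy (6) extend to a probe of $V$.

For any $2\times3$ matrix $A$ near $[\,I_2\mid0\,]$, there are a unique $2\times2$ matrix $H$ with $H_{11}=1$, vector $\xi$ and scalar $\lambda$ such that

$$HA=\lambda[\,I_2\mid-\xi\,].$$

They satisfy

$$\Gamma:=\operatorname{adj}(H)\,(I_2+\xi\xi^T)\operatorname{adj}(H)^T=(\det H/\lambda)^2AA^T.\tag{7}$$

**Lemma 3.** *There are rational functions $H(X),\xi(X)$ of an image $X$, defined at $W$ and with $H_{11}=1$, that return the parameters of $A$ whenever $X=AS$ with $A$ near $[\,I_2\mid0\,]$ and $S\in V$ near $S_1$. For every probe $Y$ of $V$, each of the functions*

$$\langle Y(\xi(X)),H(X)X\rangle,\qquad\Gamma_{12}(X),\qquad\Gamma_{11}(X)-\Gamma_{22}(X)\tag{8}$$

*is a form in $\mathcal I_0$ divided by a form that is nonzero at $W$.*

*Proof.* Let $\mathcal Q$ be the space of $2\times2$ matrices whose columns are the first two entries of elements of $\mathcal P_e$. Its dimension is $D=2e(e+2)$, and it contains $YX^T$ for every probe $Y$ and image $X$.

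The matrix $YW^T$ consists of the first two columns of $Y$. Every polynomial of degree at most $e$ that vanishes at $0$ can be written as $\sigma p_3+\tau q_3$ with $p_3,q_3$ of degree less than $e$. By (6), the matrices $YW^T$ therefore fill the hyperplane $\{Q\in\mathcal Q:\operatorname{tr}Q(0)=0\}$. Choose probes $Y_1,\dots,Y_{D-1}$ that give a basis of it. Taking determinants in $\mathcal Q$, define

$$\mu_X(Q)=\det(Y_1X^T,\dots,Y_{D-1}X^T,Q).$$

This functional has degree $D-1$ in $X$, and is nonzero near $W$.

Let $X=AS$ as in the statement. By (5), the functional $Q\mapsto\langle Q(\xi),H\rangle$ also annihilates every $Y_iX^T$. It is therefore proportional to $\mu_X$. With $E_{ij}$ the matrix units, we obtain

$$H_{ij}=\frac{\mu_X(E_{ij})}{\mu_X(E_{11})},\qquad\sigma=\frac{\mu_X(\sigma E_{11})}{\mu_X(E_{11})},\qquad\tau=\frac{\mu_X(\tau E_{11})}{\mu_X(E_{11})}.$$

The denominator is nonzero at $W$ because $\operatorname{tr}E_{11}=1$. We take these formulas as the definition for all $X$.

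Clearing denominators in (8) gives forms of degrees $(e+1)(D-1)+1$ and $4(D-1)$. Both are at most $(e+2)D=d_e$. We raise them to degree $d_e$ with a linear form that is nonzero at $W$. By (5) and (7), the resulting forms vanish on the images coming from a neighborhood of $(I,S_1)$ in $SO(3)\times V$. By analyticity they lie in $\mathcal I_0$. □

**Proof of Theorem 1:** Introduce a variable $w$, and replace $\sqrt{1+t^2}$ in (2) by $\gamma=\sqrt{1+w^2t^2}$. Then $[t^j]\phi(W^i(t))$ is homogeneous of degree $j$ in $(z,w)$. Let $\mathfrak a\subseteq\mathbb R[z,w]$ be the ideal generated by all these coefficients for $\phi\in\mathcal I$. Setting $w=1$ maps its homogeneous part of degree $\Delta$ into $\mathcal L$. It suffices to prove

$$w^{\Delta_e-2}\,(z_az_b-w^2\zeta_a\zeta_b)\in\mathfrak a.\tag{9}$$

Along either turned view, $g$ and the denominators in Lemma 3 are invertible in $\mathbb R[z,w][[t]]$. So all Taylor coefficients of the functions (8) lie in $\mathfrak a$. We read congruences of power series coefficient by coefficient. At $t=0$ we have $H=I$ and $\xi=0$. Unless stated otherwise, $H$ and $\xi$ are evaluated along $W^1(t)$. For an outer probe, (8) gives, after division by $t$,

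$$p(\xi)\cdot\bar z+H_{21}\,q(\xi)\cdot\bar z\equiv0\pmod{\mathfrak a}.\tag{10}$$

Let $\mathfrak m=(z_4,\dots,z_n)$.

*Step 1: the rigid problem.* Modulo $\mathfrak m$ we have $W^1(t)=AS_1$, where

$$A=\begin{bmatrix}1+tz_1&tz_2&tz_3\\0&\gamma&0\end{bmatrix}.$$

By Lemma 3 and (7), $AA^T$ is a scalar matrix modulo $\mathfrak a+\mathfrak m$. Its off-diagonal entry is $\gamma tz_2$. Its diagonal entries differ by $2tz_1+t^2(z_1^2+z_2^2+z_3^2-w^2)$. Hence, modulo $\mathfrak a+\mathfrak m$,

$$z_1\equiv z_2\equiv0,\qquad z_3^2\equiv w^2,\qquad\xi\equiv(-tz_3,0)^T,\qquad H_{21}\equiv0.\tag{11}$$

In particular $z_az_b-w^2\zeta_a\zeta_b\in\mathfrak a+\mathfrak m$. So (9) follows once we show that $w^{\Delta_e-2}\mathfrak m\subseteq\mathfrak a$.

*A simple case, $e\le4$.* Let $Y_0$ be a constant $2\times(n-3)$ matrix orthogonal to the first two rows of each truncated shape. Then $\Phi_e(Y_0)=\sigma b_1+\tau b_2$ for constant vectors $b_1,b_2$. Lemma 2(a) gives $b_i=\Phi_{e-1}(Y_i)$ for some $Y_1,Y_2$. So $Y_0-\sigma Y_1-\tau Y_2$ is an outer probe with value $Y_0$ at $\xi=0$.

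For this probe, the coefficients of $t$ in (8) along the two turned views are the two entries of $Y_0\bar z^T$. The matrices $Y_0$ form a generic subspace of dimension $2(n-3)-(K-1)$. This is at least $(n-3)/2$ when $e\le4$, so their rows span $\mathbb R^{n-3}$. Thus $\mathfrak m\subseteq\mathfrak a$, and $\Delta_e=2$ suffices. We now turn to general $e$.

*Step 2: the viewing direction moves.* Write $\xi=(\sigma_1,\tau_1)^Tt+O(t^2)$. We claim that

$$w^2\in\mathfrak a+(\sigma_1,\tau_1).\tag{12}$$

Along either view, work modulo $\mathfrak a$ and the series $\sigma^2,\sigma\tau,\tau^2$. The equations on $\Gamma$ become

$$H_{12}\equiv-H_{22}H_{21},\qquad H_{22}^2+H_{12}^2\equiv1+H_{21}^2.$$

So $(H_{22}^2-1)(1+H_{21}^2)\equiv0$. Since $1+H_{21}^2$ and $H_{22}+1$ are units, $H_{22}\equiv1$.

By (6) there is a probe whose first three columns are $(1,0)^T$, $(0,-1)^T$ and $0$. Along $W^1$ and $W^2$ respectively, it gives, modulo $\mathfrak a$,

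$$1-\gamma H_{22}+t\big(p(\xi)\cdot z+H_{21}\,q(\xi)\cdot z\big)\equiv0,$$
$$\gamma-H_{22}+t\big(H_{12}\,p(\xi)\cdot z+H_{22}\,q(\xi)\cdot z\big)\equiv0.$$

In the second equation $H_{22}\equiv1+O(t^2)$, so its coefficient of $t$ shows that $q(0)\cdot z\in\mathfrak a$. Reduce the first equation modulo $\mathfrak a+(\sigma_1,\tau_1)$. There $\xi=O(t^2)$ and $H_{22}=1+O(t^4)$, so its coefficient of $t^2$ is $-w^2/2$. This proves (12).

*Step 3: a power of $\mathfrak m$ vanishes.* By (10), $\delta_{YY'}(\xi(t);\bar z)\equiv0$ modulo $\mathfrak a$ for all outer probes. Let $\Lambda$ be the $\nu\times k$ matrix with entries $[t^i]\,\sigma(t)^a\tau(t)^b$, for $a+b<k$ and $0\le i<k$. Monomials of higher degree in $\xi$ are $O(t^k)$, so

$$G\Lambda\equiv0\pmod{\mathfrak a}.$$

The rows of $\Lambda$ indexed by $1,\sigma,\dots,\sigma^{k-1}$ form a triangular matrix with determinant $\sigma_1^{k(k-1)/2}$. Multiply $G\Lambda$ by its adjugate. This expresses every column of $\sigma_1^{k(k-1)/2}G$, modulo $\mathfrak a$, as a combination of the $\nu-k=r-1$ columns of $G$ indexed by the other monomials. All $r\times r$ minors of that matrix therefore lie in $\mathfrak a$.

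With $\beta=rk(k-1)/2$, we get $\sigma_1^\beta\mathfrak b\subseteq\mathfrak a$. In the same way $\tau_1^\beta\mathfrak b\subseteq\mathfrak a$. By (12), $w^{4\beta}\in\mathfrak a+(\sigma_1^\beta,\tau_1^\beta)$. Lemma 2(b) now gives

$$w^{4\beta}\,\mathfrak m^m\subseteq\mathfrak a.\tag{13}$$

*Step 4: removing the power.* Substituting (11) into (10) gives

$$p(-tz_3,0)\cdot\bar z\equiv0\pmod{\mathfrak a+\mathfrak m^2}.$$

Write $p(\sigma,0)=\sum_{j\le e}p^{(j)}\sigma^j$. Then $z_3^j\,p^{(j)}\cdot\bar z\in\mathfrak a+\mathfrak m^2$. Multiplying by $z_3^{2e-j}$ and using (11) again gives $w^{2e}\,p^{(j)}\cdot\bar z\in\mathfrak a+\mathfrak m^2$.

The vectors $p^{(j)}$, taken over all outer probes, span $\mathbb R^{n-3}$. Otherwise some real $\bar z\ne0$ would make every $\delta_{YY'}$ divisible by $\tau$. Then $G(\bar z)$ would have $k$ zero columns, and hence rank less than $r$. All of $\mathfrak b$ would vanish at $\bar z$, contrary to Lemma 2(b).

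Thus $w^{2e}\mathfrak m\subseteq\mathfrak a+\mathfrak m^2$. Iterating gives $w^{2em}\mathfrak m\subseteq\mathfrak a+\mathfrak m^m$, and (13) then gives $w^{4\beta+2em}\mathfrak m\subseteq\mathfrak a$. This proves (9) with

$$\Delta_e=4\beta+2em+2=O(e^9).\qquad\square$$

**Relative cameras:** The last lemma completes the proof of Theorem 3. It is applied there with $S_f$ and $S_{f'}$ as the first two shapes of a basis of $V$.

**Lemma 4.** *In the setting of Theorem 1, let $K\ge2$ and let $T$ be the common kernel of the differentials at $W$ of the forms in $\mathcal I$. For almost all shapes, $AS_2\in T$ implies that $A$ is a multiple of $M$.*

*Proof.* Choose coordinates as before, and arrange also that $S_2=[\,0\mid I_3\mid0\,]$. Apply Lemma 2(a) to the last $n-6=P-7$ columns of the other shapes. It gives probes whose first three columns vanish and whose next three are arbitrary, subject to

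$$p_4+q_5=\sigma p_6+\tau q_6.$$

Solve this equation for $p_4$, with the other five entries constant. This shows that the value of these three columns at $\xi=0$ can be any matrix orthogonal to $M=[\,I_2\mid0\,]$.

For such a probe $YW^T=0$ identically. The differential at $W$ of the first function in (8) is therefore $X\mapsto\langle Y(0),X\rangle$. By Lemma 3 and $g\,\mathcal I_0\subseteq\mathcal I$, it vanishes on $T$. So $AS_2\in T$ makes $A$ orthogonal to every matrix that is orthogonal to $M$. □
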